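# Debiased Lasso with Survey Weights: An Elementary Proof of Asymptotic Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Jasiak, MacKenzie and Tuvaandorj (2025) that the survey-weighted debiased Lasso yields asymptotically normal Wald-type statistics in generalized linear models. The proof works on the ball of radius $n^{-1/4}$ around the true parameter. It rests on one variance calculation, convexity and Lyapunov's central limit theorem. No Lasso oracle inequality, exponential concentration bound or convergence rate for the inverse Hessian is needed. The argument also removes a factor $\sqrt p$ from the sparsity condition, replaces sub-Gaussianity of the regressors by a third-moment bound, and permits a data-dependent tuning parameter.

## 1 Introduction

Regressions on survey data often combine unequal sampling weights with many explanatory variables. The Lasso stabilizes estimation in such models, but its shrinkage distorts conventional tests. A common remedy is to take one Newton step from the Lasso estimate and to base inference on the corrected value.

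This study revisits the justification of that procedure in Proposition 3.1 of Jasiak, MacKenzie and Tuvaandorj (2025, hereafter JMT). The proposition concerns $n$ observations and $p$ regressors with $p^2/n\to0$. We prove it in full, under weaker conditions, without using high-dimensional Lasso theory.

The debiasing literature begins with Zhang and Zhang (2014), Javanmard and Montanari (2014) and van de Geer et al. (2014), who use approximate inverses of the Hessian to allow $p>n$. Xia, Nan and Li (2023) invert the full sample Hessian of a generalized linear model (GLM). They assume $p^2/n\to0$ and $m_0\log p\sqrt{p/n}\to0$, where $m_0$ counts the non-zero coefficients. Their analysis relies on convergence rates for the Lasso and on sub-Gaussian bounds for the inverse Hessian.

JMT carry this approach over to survey weights and nonlinear parameter functions under the same rate conditions. Their proof imports the Lasso estimation and prediction rates, and the convergence of the Hessian and information matrices, from Jasiak and Tuvaandorj (2023).

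Our tools come from an older literature. One-step estimation is classical (Robinson, 1988; Newey and McFadden, 1994, Section 3.4), and the $n^{-1/4}$ threshold for a preliminary estimator is familiar from semiparametric inference (e.g., Chernozhukov et al., 2018). Hjort and Pollard (1993) use convexity to trap a minimizer in a ball. Fan and Peng (2004) treat penalized likelihoods in growing dimension by second-moment bounds, and control the penalty on the true support only, as we do. Kuchibhotla (2018) controls the variation of a GLM Hessian through the largest change in the linear index.

The closest one-step result we know is Theorem 2 of Zhou et al. (2020). It covers linear contrasts in an unweighted fixed-design GLM with $p^2/n\to0$. It requires a $\sqrt{n/p}$-consistent starting value and, following He and Shao (2000), the uniform bound $\sup_{\|v\|=1}\sum_i|x_i'v|^4=O(n)$.

The simplification here comes from two observations. First, the Lasso only needs to be $o_p(n^{-1/4})$-close to the truth, which convexity gives directly. Second, the error of the Newton step only matters in finitely many non-random directions. In each such direction it is controlled by ordinary sample averages, so no uniform moment bound over directions has to be proved.

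Section 2 introduces the model, Section 3 states the result and compares it with that of JMT, and Section 4 concludes. Appendix A contains the assumptions and the complete proof.

## 2 Model Description and Notation

The observations $(y_i,x_i')'$, $i=1,\dots,n$, are independent, and their distributions may vary with $i$ and $n$. The vector $x_i\in\mathbb R^{p+1}$ includes a constant, and unit $i$ carries a non-random survey weight $w_i$. Given $x_i$, the outcome has density $\exp(y\,x_i'\theta_0-a(x_i'\theta_0))c(y)$.

Write $g(y,t)=a(t)-yt-\log c(y)$, and let dots on $g$ and $a$ denote derivatives in $t$. The conditional mean of $y_i$ is $\dot a(x_i'\theta_0)$, so

$$
\mathrm E[\dot g(y_i,x_i'\theta_0)\mid x_i]=0. \tag{2.1}
$$

The weighted log-likelihood, score, negative Hessian and sample information matrix are

$$
\begin{aligned}
L_n(\theta)&=-n^{-1}\sum_{i=1}^n w_i\,g(y_i,x_i'\theta), &
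S(\theta)&=-n^{-1}\sum_{i=1}^n w_i\,\dot g(y_i,x_i'\theta)\,x_i,\\
\hat H(\theta)&=n^{-1}\sum_{i=1}^n w_i\,\ddot g(y_i,x_i'\theta)\,x_ix_i', &
\hat I(\theta)&=n^{-1}\sum_{i=1}^n w_i^2\,\dot g(y_i,x_i'\theta)^2\,x_ix_i'.
\end{aligned}
$$

Set $S_0=S(\theta_0)$, $H_0=\mathrm E[\hat H(\theta_0)]$ and $I_0=\mathrm E[\hat I(\theta_0)]$. By (2.1) and independence, $n^{1/2}S_0$ has mean zero and variance $I_0$.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $I_r$ is the $r\times r$ identity. Matrix powers are the symmetric positive definite ones. We abbreviate "with probability approaching one" as wpa 1.

## 3 Estimation Methodology: One Newton Step from the Weighted Lasso

Partition $\theta=(\alpha,\beta')'$, where $\alpha$ is the intercept. The survey-weighted Lasso estimator $\hat\theta$ minimizes

$$
Q(\theta)=-L_n(\theta)+\lambda\|\beta\|_1
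$$

over $\mathbb R^{p+1}$.

**Inference via Debiasing.** Let $\rho(\theta)\in\mathbb R^r$ be a non-random parameter function, which may depend on $n$. Its Jacobian $\dot\rho(\theta)=\partial\rho(\theta)'/\partial\theta$ is a $(p+1)\times r$ matrix. The debiased estimator of JMT and its sandwich variance estimator are

$$
\begin{aligned}
\tilde\rho&=\rho(\hat\theta)+\dot\rho(\hat\theta)'\hat H(\hat\theta)^{-1}S(\hat\theta),\\
\hat V&=\dot\rho(\hat\theta)'\hat H(\hat\theta)^{-1}\hat I(\hat\theta)\hat H(\hat\theta)^{-1}\dot\rho(\hat\theta).
\end{aligned}
$$

**Asymptotic Validity.** The regularity conditions on the data are collected as Assumption 1 in Appendix A.1.

**Proposition 3.1 (Asymptotic Validity).** *Suppose that Assumption 1 holds and that, as $n\to\infty$:*

- *the tuning parameter $\lambda\ge0$, possibly random, satisfies $n^{1/2}m_0\lambda^2\overset{p}{\to}0$, where $m_0$ is the number of non-zero entries of $\theta_0$;*
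- *$p\ge1$ and $p^2/n\to0$;*
- *$r$ is fixed, $\rho$ is differentiable near $\theta_0$ with a locally Lipschitz Jacobian, and $\lambda_{\min}(\dot\rho(\theta_0)'\dot\rho(\theta_0))\ge\lambda_l>0$.*

*Then, wpa 1, $\hat\theta$ exists and is unique, and $\hat H(\hat\theta)$ and $\hat V$ are positive definite. Moreover,*

$$
\hat V^{-1/2}\,n^{1/2}\big(\tilde\rho-\rho(\theta_0)\big)\overset{d}{\to}\mathcal N(0,I_r).
$$

Appendix A.2 gives the proof. As in JMT, the local Lipschitz condition is uniform in $n$: it holds with a fixed constant $B_0$ on a ball of fixed radius around $\theta_0$. We use it only on the segment from $\theta_0$ to $\hat\theta$.

Proposition 3.1 contains the result of JMT. Their regularity conditions imply Assumption 1, and they impose the same conditions on $p$ and $\rho$. They take $\lambda=C\sqrt{\log p/n}$ with $C=O(1)$ and assume $m_0\log p\sqrt{p/n}\to0$. Hence

$$
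n^{1/2}m_0\lambda^2=C^2\,\frac{m_0\log p}{\sqrt n}\le C^2m_0\log p\sqrt{\frac pn}\to0 .
$$

The same display shows that $m_0\log p/\sqrt n\to0$ is enough. This is the sparsity condition of van de Geer et al. (2014), which JMT note is weaker than their own. It allows, for example, $m_0\asymp p\asymp n^{2/5}$. The extra $\sqrt p$ in JMT enters through bounds on whole vectors and matrices, such as the passage from the largest coordinate of the Taylor remainder to its Euclidean norm.

The table shows what replaces the main ingredients of the earlier proof.

| Ingredient in JMT | Replacement |
|---|---|
| Imported Lasso estimation and prediction rates | The convexity bound (A.3) |
| Imported convergence of the Hessian and information matrices | The variance calculation (A.1) and the Lipschitz bound (A.2) |
| A rate for the inverse Hessian and a coordinatewise remainder bound | The identity (A.4) in a fixed direction |
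| A Lindeberg condition checked with dimension-dependent bounds | A scalar third-moment bound |

The earlier proof also uses $\|\dot\rho(\theta_0)\|=O(1)$ and the rate $\|\hat\theta-\theta_0\|=O_p(m_0^{1/2}\lambda)$. The latter requires that $\lambda$ not be too small. Neither restriction is explicit in the statement of JMT, and neither is needed below.

## 4 Conclusion

When $p^2/n\to0$, the validity of the survey-weighted debiased Lasso follows from elementary arguments. The penalty enters only in Step 1 of the proof. The remaining steps apply unchanged to any preliminary estimator with error $o_p(n^{-1/4})$, even one computed on the same sample.

### Limitations

We retain the bounded regressors and bounded score residuals assumed by JMT. The function $\rho$ is non-random, so the additional variation from averaging a marginal effect over the sampled regressors is not covered. A data-dependent $\lambda$ is allowed, but we do not show that cross-validation meets the stated rate condition.

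## A Technical Appendix

### A.1 Assumptions for the Survey-GLM

All constants below are positive, finite and independent of $i$ and $n$.

**Assumption 1.** *The data follow the model of Section 2, and:*

*(a) $0<w_i\le C_u$, $\|x_i\|_\infty\le C_u$ a.s., and $\mathrm E|x_i'v|^3\le C_3\|v\|^3$ for every $v\in\mathbb R^{p+1}$.*

*(b) The eigenvalues of $H_0$ and $I_0$ lie in $[\lambda_l,\lambda_u]$.*

*(c) $g(y,t)$ is convex and twice differentiable in $t\in\mathbb R$. Almost surely, for all $s,t$ within distance $\eta$ of $x_i'\theta_0$,*

$$
|\dot g(y_i,x_i'\theta_0)|\le C_u,\qquad |\ddot g(y_i,t)|\le C_u,\qquad |\ddot g(y_i,s)-\ddot g(y_i,t)|\le L_0|s-t|.
$$

Apart from the third-moment bound, each condition is part of Assumption 1 of JMT. They assume $\sup_{m\ge1}m^{-1/2}(\mathrm E|x_i'v|^m)^{1/m}\le C_u$ for unit vectors $v$, and taking $m=3$ gives our bound with $C_3=3^{3/2}C_u^3$. Their remaining conditions, including the quadratic margin condition, are not used.

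The only limit theorems we invoke are Slutsky's lemma, the Cramér–Wold device and Lyapunov's theorem. The last states that if $\xi_{n1},\dots,\xi_{nn}$ are independent with mean zero, $\sum_i\mathrm E\xi_{ni}^2=1$ and $\sum_i\mathrm E|\xi_{ni}|^3\to0$, then $\sum_i\xi_{ni}\overset{d}{\to}\mathcal N(0,1)$.

### A.2 Proof of Proposition 3.1

We begin with a lemma that controls the sample quantities on the ball

$$
\mathcal B=\{\theta:\|\theta-\theta_0\|\le n^{-1/4}\}.
$$

**Lemma A.1.** *Suppose that Assumption 1 holds and $p^2/n\to0$. Let $v=v_n$ be non-random with $\|v\|=O(1)$. Then:*

*(i) $\|S_0\|=o_p(n^{-1/4})$;*

*(ii) $\sup_{\theta\in\mathcal B}\|\hat H(\theta)-H_0\|=o_p(1)$ and $\sup_{\theta\in\mathcal B}\|\hat I(\theta)-I_0\|=o_p(1)$;*

*(iii) $\sup_{\theta\in\mathcal B}\|(\hat H(\theta)-H_0)v\|=O_p(n^{-1/4})$.*

*Proof.* Let $b_i$ be scalar functions of $(y_i,x_i)$ with $\max_i\mathrm E b_i^2=O(1)$. Variances of independent terms add, and $\|x_ix_i'\|_F=\|x_i\|^2\le C_u^2(p+1)$. Therefore

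$$
\begin{aligned}
\mathrm E\Big\|n^{-1}\sum_i\big(b_ix_i-\mathrm E[b_ix_i]\big)\Big\|^2&=O(p/n)=o(n^{-1/2}),\\
\mathrm E\Big\|n^{-1}\sum_i\big(b_ix_ix_i'-\mathrm E[b_ix_ix_i']\big)\Big\|_F^2&=O(p^2/n)=o(1).
\end{aligned}\tag{A.1}
$$

Write $\dot g_i$ and $\ddot g_i$ for the derivatives at $(y_i,x_i'\theta_0)$. Apply the first line with $b_i=w_i\dot g_i$ and $b_i=w_i\ddot g_i\,x_i'v$, and the second with $b_i=w_i\ddot g_i$ and $b_i=w_i^2\dot g_i^2$. By (2.1) and Markov's inequality, this proves (i), as well as (ii) and (iii) at the point $\theta=\theta_0$.

To pass to the whole ball, define

$$
G=n^{-1}\sum_i(1+|x_i'v|)\,x_ix_i'.
$$

Hölder's inequality gives $z'\mathrm E[G]z\le C_3^{2/3}+C_3\|v\|$ for every unit vector $z$. The second line of (A.1), with $b_i=1+|x_i'v|$, then yields $\|G\|=O_p(1)$.

Let $\theta=\theta_0+u\in\mathcal B$. Then $\max_i|x_i'u|\le\epsilon_n$, where $\epsilon_n=C_u(p+1)^{1/2}n^{-1/4}\to0$. Once $\epsilon_n\le\eta$, Assumption 1(a) and (c) give

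$$
w_i\big|\ddot g(y_i,x_i'\theta)-\ddot g_i\big|+w_i^2\big|\dot g(y_i,x_i'\theta)^2-\dot g_i^2\big|\le K|x_i'u|, \tag{A.2}
$$

with $K=C_uL_0+(2+\eta)C_u^4$. Hence $\|\hat H(\theta)-\hat H(\theta_0)\|$ and $\|\hat I(\theta)-\hat I(\theta_0)\|$ are at most $K\epsilon_n\|G\|$, which proves (ii).

For any unit vector $z$, (A.2) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\big|z'(\hat H(\theta)-\hat H(\theta_0))v\big|
&\le Kn^{-1}\sum_i|x_i'v|\,|x_i'u|\,|x_i'z|\\
&\le K(u'Gu)^{1/2}(z'Gz)^{1/2}\le K\|G\|\,n^{-1/4}.
\end{aligned}
$$

This proves (iii). ∎

**Proof of Proposition 3.1.** Step 1 locates the Lasso estimator, Step 2 derives the normal limit under the population variance, and Step 3 replaces that variance by $\hat V$.

**Step 1: $\|\hat\theta-\theta_0\|=o_p(n^{-1/4})$.**

Let $\delta_n=4(\|S_0\|+\lambda m_0^{1/2})/\lambda_l$. By Lemma A.1(i) and the condition on $\lambda$, we have $\delta_n=o_p(n^{-1/4})$. Together with Lemma A.1(ii), this shows that, wpa 1,

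$$
\delta_n<n^{-1/4}\qquad\text{and}\qquad\inf_{\theta\in\mathcal B}\lambda_{\min}(\hat H(\theta))\ge\lambda_l/2 .
$$

We work on this event from now on.

In moving from $\theta_0$ to $\theta_0+u$, only the non-zero coordinates of $\theta_0$ can reduce the penalty. The penalty therefore falls by at most $\lambda m_0^{1/2}\|u\|$. For $\theta_0+u\in\mathcal B$, Taylor's theorem gives

$$
Q(\theta_0+u)-Q(\theta_0)\ge-S_0'u+\frac{\lambda_l}{4}\|u\|^2-\lambda m_0^{1/2}\|u\|\ge\frac{\lambda_l}{4}\|u\|\big(\|u\|-\delta_n\big). \tag{A.3}
$$

Thus $Q>Q(\theta_0)$ on the boundary of $\mathcal B$ and, by convexity, everywhere outside $\mathcal B$. Since $Q$ is continuous and strictly convex on $\mathcal B$, it has a unique global minimizer $\hat\theta$, which lies in $\mathcal B$. As $Q(\hat\theta)\le Q(\theta_0)$, (A.3) gives $\|\hat\theta-\theta_0\|\le\delta_n$.

**Step 2: $V^{-1/2}n^{1/2}(\tilde\rho-\rho(\theta_0))\overset{d}{\to}\mathcal N(0,I_r)$.**

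Here and below,

$$
D=\dot\rho(\theta_0),\qquad V=D'H_0^{-1}I_0H_0^{-1}D,\qquad W=H_0^{-1}DV^{-1/2}.
$$

These matrices are non-random. We have $\lambda_{\min}(V)\ge\lambda_l^2/\lambda_u^2$ and $W'I_0W=I_r$, so $\|V^{-1/2}\|\le\lambda_u/\lambda_l$ and $\|W\|\le\lambda_l^{-1/2}$.

Write $\hat H=\hat H(\hat\theta)$ and $\hat D=\dot\rho(\hat\theta)$. Let $u=\hat\theta-\theta_0$ be the initial error and $h=\hat H^{-1}S(\hat\theta)$ the Newton step. Integrating the derivative of the score from $\theta_0$ to $\hat\theta$ gives

$$
S_0=\bar Hu+\hat Hh,\qquad\text{where }\bar H=\int_0^1\hat H(\theta_0+tu)\,dt .
$$

By Lemma A.1(ii), $\|\bar H\|$ and $\|\hat H^{-1}\|$ are $O_p(1)$. Since $\|S_0\|$ and $\|u\|$ are $o_p(n^{-1/4})$, so is $\|h\|$. For each of the $r$ columns $v$ of $W$, Lemma A.1(iii) now yields

$$
v'S_0-v'H_0(u+h)=u'(\bar H-H_0)v+h'(\hat H-H_0)v=o_p(n^{-1/2}). \tag{A.4}
$$

Because $\tilde\rho=\rho(\theta_0+u)+\hat D'h$, the Lipschitz condition on $\dot\rho$ gives

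$$
\|\tilde\rho-\rho(\theta_0)-D'(u+h)\|\le B_0\|u\|\big(\|u\|+\|h\|\big)=o_p(n^{-1/2}).
$$

Combining this with (A.4) and the identity $V^{-1/2}D'=W'H_0$, we obtain

$$
V^{-1/2}n^{1/2}\big(\tilde\rho-\rho(\theta_0)\big)=n^{1/2}W'S_0+o_p(1).
$$

Fix a unit vector $\tau\in\mathbb R^r$. Then $n^{1/2}\tau'W'S_0$ is the sum of the independent mean-zero variables $\xi_{ni}=-n^{-1/2}w_i\dot g_i\,x_i'W\tau$, which satisfy

$$
\sum_i\mathrm E\xi_{ni}^2=\tau'W'I_0W\tau=1,\qquad
\sum_i\mathrm E|\xi_{ni}|^3\le C_u^6C_3\|W\|^3n^{-1/2}\to0 .
$$

Lyapunov's theorem and the Cramér–Wold device complete the step.

**Step 3: $\hat V^{-1/2}V^{1/2}\overset{p}{\to}I_r$.**

Let $\hat W=\hat H^{-1}\hat DV^{-1/2}$. Then

$$
\hat W-W=\hat H^{-1}\big[(H_0-\hat H)W+(\hat D-D)V^{-1/2}\big],
$$

which has norm $o_p(1)$ by Lemma A.1(ii) and $\|\hat D-D\|\le B_0\|u\|$. Using Lemma A.1(ii) once more,

$$
V^{-1/2}\hat VV^{-1/2}=\hat W'\hat I(\hat\theta)\hat W=W'I_0W+o_p(1)=I_r+o_p(1).
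$$

In particular, $\hat V$ is positive definite wpa 1. Taking inverses shows that $T=\hat V^{-1/2}V^{1/2}$ satisfies $T'T\overset{p}{\to}I_r$, so all singular values of $T$ tend to one in probability.

The matrix $T$ is similar to the positive definite matrix $V^{1/4}\hat V^{-1/2}V^{1/4}$, so its eigenvalues are real and positive. They lie between its smallest and largest singular values, and hence also tend to one. Therefore

$$
\|T-I_r\|_F^2=\operatorname{tr}(T'T)-2\operatorname{tr}(T)+r\overset{p}{\to}0 .
$$

Multiplying the statistic of Step 2 by $T$ and applying Slutsky's lemma proves the proposition. ∎
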